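\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\expec}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EF}{\expec^{\cF}}
\newcommand{\numf}{\widehat{\nu}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

\title{\bf A short proof of the characterisation of fund models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider finitely many assets with continuous semimartingale returns, non-singular local covariance and finite maximal growth. Kardaras, Koo and Ruf proved that given linearly independent funds span the growth-optimal portfolio exactly when regressing the assets on the funds leaves local martingale residuals. We obtain both implications at once from the symmetry of one orthogonal projection. The same projection gives short proofs of their two results on the loss of growth. In a fund model, the least expected loss among their local estimators is half the number of funds. Under filtering with finite conditional second moments, the loss cannot decrease when observable funds are added.
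\end{abstract}

\section*{Introduction}

\subsection*{Discussion and contributions}

This note concerns \emph{fund models}: markets in which each asset return is a combination of fund returns plus a local martingale uncorrelated with the funds. The principal result of \citet{KKR}, their Proposition~2.1, identifies these as the markets whose growth-optimal portfolio can be assembled from the funds. We reprove it, under the same assumptions, as Theorem~\ref{T:main}.

The original proof is elementary but computational. It solves one linear system for the regression coefficients and another for the best portfolio of funds. It then verifies the two implications separately, by substituting these solutions into the first-order condition for growth optimality.

We use neither solution. Measure portfolios by their local covariance, and let $q$ be the orthogonal projection that removes from a portfolio its component along the funds. The residual of asset $i$ is then the return of the portfolio $q e_i$. The drift of any portfolio is its inner product with the growth-optimal portfolio $\nu$. The theorem can therefore be read off from
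\[
\inner{q e_i}{\nu} = \inner{e_i}{q \nu}.
\]
The left side vanishes for all $i$ exactly in a fund model, and the right side does so exactly when the funds span $\nu$. Since projections do not increase length, the existence of the stochastic integrals in the regression, left implicit in the original proof, comes at no extra cost.

This viewpoint also shortens the two results of \citet{KKR} that relate the loss of growth to the funds. Their frequentist result rests on a minimisation of Frobenius norms (their Lemma~A.1), and their filtering result on an inequality proved by block inversion (their Lemma~A.2). In Propositions~\ref{P:freq} and~\ref{P:filter}, Pythagoras' theorem replaces both lemmas. No result of that paper is used in our proofs. We do not revisit its shrinkage method or its empirical study.

\subsection*{Related literature}

The ingredients are classical, and our contribution is the short route through them. In one period, the link between zero alphas and mean--variance efficiency goes back to \citet{Roll} for one portfolio and to \citet{GT} for several; see also \citet[Section~6.3]{Cochrane}. Hilbert space methods in asset pricing were developed by \citet{CR} and \citet{HR}. Up to scale, $q\nu$ is the local version of the \emph{optimal orthogonal portfolio}, and the static fact that alphas are proportional to covariances with this portfolio is well known; see \citet{MacKinlay}. \citet[Proposition~3.5]{FS} relate factor spanning to unpriced residual risk in a conditional discrete-time setting, working with pseudoinverses in place of rank assumptions.

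In continuous time, \citet{Nielsen} studies beta pricing with respect to a single trading strategy, and \citet{KK} treat the case where the only fund is the market portfolio. The local covariance inner product is used by \citet{Kardaras} to study constrained growth-optimal portfolios. Our proof of Proposition~\ref{P:freq} is the geometric Gauss--Markov argument, as in \citet{Kruskal}.

\subsection*{Structure of the paper}

Section~\ref{S:market} sets up the market. Section~\ref{S:funds} proves the characterisation and then turns to local estimation. Section~\ref{S:filter} deals with filtering, and Section~\ref{S:conclusion} sums up.

\section{Market and geometry of growth} \label{S:market}

Let $I$ be a finite set of assets. On a filtered probability space satisfying the usual conditions, their cumulative excess returns form a continuous $\Real^I$-valued semimartingale $R = A + M$. Here $A$ is continuous and of finite variation, and $M$ is a continuous local martingale with covariation matrix $C$. We use the clock $O := \sum_{i \in I} C_{ii}$ and write $\d C = c \, \d O$ with $c$ predictable. Pointwise relations between processes are meant $(\mathsf{P} \otimes O)$-almost everywhere. A star denotes transposition.

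We make the standing assumptions of \citet{KKR}: the matrix $c$ is positive definite, and $\d A = c \nu \, \d O$ for a predictable process $\nu$ such that $\int_0^\cdot \nu^* c \nu \, \d O$ is finite.\footnote{They impose full rank relative to the clock $O + \sum_i \int_0^\cdot |\d A_i|$. This makes the two clocks equivalent, so the formulations agree.} At each $(\omega, t)$, equip $\Real^I$ with the inner product and norm
\[
\inner{x}{y} := x^* c y, \qquad |x| := \inner{x}{x}^{1/2}.
\]

A \textbf{portfolio} is a predictable $\Real^I$-valued process $\pi$ for which $\int_0^\cdot |\pi|^2 \d O$ is finite. Examples are $\nu$ and the coordinate vectors $e_i$. By the Cauchy--Schwarz inequality, $\int_0^\cdot |\inner{\pi}{\nu}| \, \d O$ is then finite too, so portfolios are exactly the $R$-integrable processes. Their returns $R_\pi := \int_0^\cdot \pi^* \d R$ satisfy
\begin{equation} \label{eq:dictionary}
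\d R_\pi = \inner{\pi}{\nu} \, \d O + \pi^* \d M, \qquad (\d R_\pi)(\d R_\rho) = \inner{\pi}{\rho} \, \d O.
\end{equation}
A continuous local martingale of finite variation is constant. Hence $R_\pi$ is a local martingale if and only if its drift rate $\inner{\pi}{\nu}$ vanishes.

By It\^o's formula, the logarithm of the wealth generated by $\pi$ has drift rate
\begin{equation} \label{eq:growth}
\gamma(\pi) := \inner{\pi}{\nu} - \frac12 |\pi|^2 = \frac12 |\nu|^2 - \frac12 |\pi - \nu|^2.
\end{equation}
Thus $\nu$ is the unique \textbf{growth-optimal portfolio}.

\section{Fund models} \label{S:funds}

\subsection{Characterisation by projection}

The \textbf{funds} are finitely many portfolios $(f^k; \, k \in K)$, arranged as the columns of a matrix $f$. As in \citet{KKR}, we take them to be linearly independent; equivalently, $f^* c f$ has full rank.

Let $V \subseteq \Real^I$ be their span. Let $p$ and $q$ be the projections onto $V$ and $V^\perp$, with orthogonality always referring to $\inner{\cdot}{\cdot}$. For a portfolio $\pi$, the coordinates of $p\pi$ in the basis $f$ are continuous functions of $(c, f, \pi)$, hence predictable. Since $|p\pi| \leq |\pi|$ and $|q\pi| \leq |\pi|$, both $p\pi$ and $q\pi$ are portfolios.

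For predictable $\Real^K$-valued $b$, the expression $\int_0^\cdot \sum_k b^k \d R_{f^k}$ is a vector stochastic integral. It exists exactly when $fb$ is a portfolio, and then equals $R_{fb}$.\footnote{The summands need not be integrable separately. If $R$ is a planar Brownian motion, $f^1 = e_1$ and $f^2 = e_1 + t e_2$, then the second asset has regression coefficients $(-1/t, 1/t)$.}

\begin{thm}[Kardaras, Koo and Ruf] \label{T:main}
Under the above assumptions, conditions (1) and (2) are equivalent.
\begin{enumerate}
\item[(1)] There is a predictable $\Real^K$-valued process $\theta$ with $\nu = f\theta$.
\item[(2)] There are predictable $\Real^K$-valued processes $\beta_i$ and local martingales $N_i$ such that, for all $i \in I$ and $m \in K$,
\begin{equation} \label{eq:model}
\d R_i = \sum_{k \in K} \beta_i^k \, \d R_{f^k} + \d N_i, \qquad (\d N_i)(\d R_{f^m}) = 0.
\end{equation}
\end{enumerate}
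Any $\theta$ as in (1) solves $f^* (\d C) f \theta = f^* \d A$.
\end{thm}

A market satisfying (2) is called a \textbf{fund model}. Intuitively, $q\nu$ is the part of the growth-optimal portfolio that the funds miss. The drift that the funds leave unexplained in an asset is its covariance with this part, and only the zero portfolio is uncorrelated with every asset.

\begin{proof}
The first equation in \eqref{eq:model} says that $\d N_i$ is the return of the portfolio $e_i - f\beta_i$. By \eqref{eq:dictionary}, the second says that this portfolio is orthogonal to $V$, that is, $f\beta_i = p e_i$. So \eqref{eq:model} always has exactly one solution in semimartingales $N_i$ starting at zero, namely $N_i = R_{q e_i}$. As $q$ is symmetric, the drift rate of $N_i$ is
\begin{equation} \label{eq:alpha}
\alpha_i := \inner{q e_i}{\nu} = \inner{e_i}{q\nu}.
\end{equation}
Therefore
\[
(2) \iff \inner{e_i}{q\nu} = 0 \text{ for all } i \in I \iff q\nu = 0 \iff (1).
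\]
For the last claim, multiply $\d A = (\d C) \nu = (\d C) f\theta$ by $f^*$.
\end{proof}

\begin{exa}
Let the only fund be the market portfolio $w$. Then $p e_i = \beta_i w$ with $\beta_i = \inner{e_i}{w}/|w|^2$, and (2) is the Capital Asset Pricing Model. It holds precisely when $\nu$ is a predictable multiple of $w$.
\end{exa}

\begin{remark}
Both rank assumptions can be dropped, provided that $\d A = c\nu \, \d O$ for some portfolio $\nu$ and that the equality in (1) is read as $|\nu - f\theta| = 0$. Indeed, \eqref{eq:dictionary} depends on portfolios only modulo $\ker c$, so we may work in the Euclidean space $\Real^I / \ker c$. Apply the Gram--Schmidt procedure to the funds, replacing any vector of length zero by $0$, and call the results $(b_k; \, k \in K)$. Then $p\pi := \sum_k \inner{\pi}{b_k} b_k$ represents the orthogonal projection in the quotient, and is a combination of the funds with predictable coefficients. The proof above now applies with equalities of portfolios read modulo $\ker c$.
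\end{remark}

\subsection{Local estimation}

The frequentist problem of \citet[\S 2.2]{KKR} concerns a single window of observation in a fund model. Take the window to be one unit of the clock, which only rescales $c$. The matrices $c$ and $f$ are known and held fixed, while $\theta$ in $\nu = f\theta$ is unknown. Choose $x \in \Real^{I \times K}$ with $x^* c f$ invertible. The returns of the columns of $x$ provide a random vector $Y_x$ with mean $x^* c f \theta$ and covariance matrix $x^* c x$. Hence
\[
\widehat\theta(x) := (x^* c f)^{-1} Y_x
\]
is an unbiased estimator of $\theta$.

\begin{proposition} \label{P:freq}
In this setting, $x = f$ minimises the variance of $\lambda^* \widehat\theta(x)$ for every $\lambda \in \Real^K$. It also minimises the mean squared error of $\widehat\theta(x)$ and the expected loss of growth $\expec[\gamma(\nu) - \gamma(f\widehat\theta(x))]$. The least expected loss is $|K|/2$.
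\end{proposition}

\begin{proof}
The variance equals $|u_x|^2$, where $u_x := x (f^* c x)^{-1} \lambda$. The inner products $\inner{f^k}{u_x} = \lambda^k$ do not depend on $x$, and $u_f \in V$. Thus $u_f = p u_x$, and so $|u_f| \leq |u_x|$.

Summing over the coordinate vectors $\lambda$ gives the claim on the mean squared error. Next, let $(b_k; \, k \in K)$ be an orthonormal basis of $V$. By \eqref{eq:growth},
\[
\gamma(\nu) - \gamma(f\widehat\theta(x)) = \frac12 \sum_{k \in K} \inner{b_k}{f(\widehat\theta(x) - \theta)}^2.
\]
The expectation of the $k$th square is the above variance for $\lambda = f^* c b_k$. For this $\lambda$ we have $u_f = b_k$, so the minimum is $|b_k|^2 = 1$.
\end{proof}

\section{Filtering and loss of growth} \label{S:filter}

Suppose now that the market of Section~\ref{S:market} is specified in a filtration $\cG$. The investor observes a smaller filtration $\cF$, also satisfying the usual conditions, to which $R$ is adapted. Then $O$ is $\cF$-adapted and $c$ may be taken $\cF$-predictable. Write $\EF$ for conditional expectation given the current observations, that is, for the $\cF$-optional projection. Following \citet[Section~3]{KKR}, assume that $\int_0^\cdot \EF[|\nu|^2] \, \d O$ is finite and that the funds are $\cF$-predictable. Put $\numf := \EF[\nu]$.

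An $\cF$-predictable portfolio $\pi$ has growth rate $\gamma(\pi)$ under $\cG$. Its growth rate as seen by the investor is
\[
\EF[\gamma(\pi)] = \inner{\pi}{\numf} - \frac12 |\pi|^2 = \frac12 |\numf|^2 - \frac12 |\pi - \numf|^2.
\]
Over $V$, these two rates are maximised at the nearest points $p\nu$ and $p\numf$, with values $|p\nu|^2/2$ and $|p\numf|^2/2$. The rate at which growth is lost through filtering, when only the funds are traded, is therefore
\[
\ell(V) := \frac12 \EF\big[|p\nu|^2\big] - \frac12 |p\numf|^2.
\]
In the notation of \citet{KKR}, $\ell(V) \, \d O = \EF[\d G_f] - \d F_f$.

\begin{proposition} \label{P:filter}
In this setting, let $\bar V \subseteq V$ be the spans of two families of $\cF$-predictable funds, with projections $\bar p$ and $p$. Then
\[
\ell(V) - \ell(\bar V) = \frac12 \EF\big[|(p - \bar p)(\nu - \numf)|^2\big] \geq 0.
\]
In particular, $\ell(\bar V) \leq \ell(V) \leq \ell(\Real^I)$.
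\end{proposition}

\begin{proof}
Let $\varepsilon := \nu - \numf$. Since $c$ and $p$ are observable and $\EF[\varepsilon] = 0$, expanding $|p\numf + p\varepsilon|^2$ gives $2\ell(V) = \EF[|p\varepsilon|^2]$. The same holds for $\bar V$. The vector $(p - \bar p)\varepsilon$ is orthogonal to $\bar V$, so $|p\varepsilon|^2 = |\bar p\varepsilon|^2 + |(p - \bar p)\varepsilon|^2$. Now apply $\EF$.
\end{proof}

\begin{remark}
The identity also settles the case of equality. It gives $\ell(\Real^I) - \ell(V) = \EF[|q\varepsilon|^2]/2$, while \eqref{eq:alpha} gives $\alpha = c q\nu$ and hence $\alpha - \EF[\alpha] = c q\varepsilon$. So $\ell(V) = \ell(\Real^I)$ almost everywhere if and only if $\alpha = \EF[\alpha]$ almost everywhere. This covers fund models, where $\alpha = 0$, and every other market in which the residual drifts are observable.
\end{remark}

\section{Conclusion} \label{S:conclusion}

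With local covariance as the inner product, regressing an asset on the funds and maximising growth over the funds are the same orthogonal projection. The characterisation of fund models expresses the symmetry of this projection. The two comparisons of lost growth express the fact that it does not increase length.

\begin{thebibliography}{99}

\bibitem[Chamberlain and Rothschild(1983)]{CR}
Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica}, 51:1281--1304.

\bibitem[Cochrane(2005)]{Cochrane}
Cochrane, J.~H. (2005). \emph{Asset Pricing}, revised edition. Princeton University Press.

\bibitem[Filipovi\'c and Schneider(2026)]{FS}
Filipovi\'c, D. and Schneider, P. (2026). Fundamental properties of linear factor models. arXiv:2409.02521, version of September 2026.

\bibitem[Grinblatt and Titman(1987)]{GT}
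Grinblatt, M. and Titman, S. (1987). The relation between mean-variance efficiency and arbitrage pricing. \emph{Journal of Business}, 60:97--112.

\bibitem[Hansen and Richard(1987)]{HR}
Hansen, L.~P. and Richard, S.~F. (1987). The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models. \emph{Econometrica}, 55:587--613.

\bibitem[Karatzas and Kardaras(2021)]{KK}
Karatzas, I. and Kardaras, C. (2021). \emph{Portfolio Theory and Arbitrage: A Course in Mathematical Finance}. American Mathematical Society.

\bibitem[Kardaras(2008)]{Kardaras}
Kardaras, C. (2008). The continuous behavior of the num\'eraire portfolio under small changes in information structure, probabilistic views and investment constraints. arXiv:0804.2912.

\bibitem[Kardaras et~al.(2022)]{KKR}
Kardaras, C., Koo, H.~K., and Ruf, J. (2022). Estimation of growth in fund models. arXiv:2208.02573.

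\bibitem[Kruskal(1961)]{Kruskal}
Kruskal, W. (1961). The coordinate-free approach to Gauss--Markov estimation, and its application to missing and extra observations. In \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 435--451.

\bibitem[MacKinlay(1995)]{MacKinlay}
MacKinlay, A.~C. (1995). Multifactor models do not explain deviations from the CAPM. \emph{Journal of Financial Economics}, 38:3--28.

\bibitem[Nielsen(2019)]{Nielsen}
Nielsen, L.~T. (2019). Instantaneous arbitrage and the CAPM. arXiv:1901.05113.

\bibitem[Roll(1977)]{Roll}
Roll, R. (1977). A critique of the asset pricing theory's tests. Part I. \emph{Journal of Financial Economics}, 4:129--176.

\end{thebibliography}

\end{document}
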